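\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Slow Convergence and PSPACE-Completeness in\\ Nonatomic Plurality Voting under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meir~\cite{Meir15} proved that Plurality voters who abandon locally dominated candidates always reach an equilibrium, even if their uncertainty levels differ and many of them move at once. He conjectured that the number of moves per voter is polynomial in the number of candidates.

We refute this conjecture in his nonatomic model, for voters who start truthfully and for \emph{every} order of moves. With four candidates, a voter can already be forced to move arbitrarily often.

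Our main result is that such voters can carry out any polynomial-space computation. When the masses of the voter types are given in binary, predicting the winner is PSPACE-complete, even if all orders of moves elect the same candidate. With $m$ candidates and $O(m^2)$ types, every path to equilibrium may have length $2^{\Omega(m)}$. The results hold for the multiplicative and $\ell_\infty$ distances. The hard populations consist of exponentially many units of mass; the case of polynomially many units remains open.
\end{abstract}

\section{Introduction}
A poll is published, and some supporters of the weakest candidate give up on her. Their new votes widen a different gap, so the next poll persuades another group to compromise. How long can this go on, and can an observer who knows all the voters tell how it will end?

The local-dominance model of Meir, Lev and Rosenschein~\cite{MLR14} makes these questions precise. A voter regards all scores within some distance of the poll as possible. She changes her vote only if the change cannot hurt and might help. With scores of $40\%$, $38\%$ and $22\%$, a voter who allows an error of five points per candidate deserts the third candidate, while a voter who allows ten points stays. Unlike in the model of Myerson and Weber~\cite{MW93}, nobody has to compute probabilities or fixed points. The voters are supposed to find an equilibrium by reacting to polls.

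Meir~\cite{Meir15} showed that they do. In his nonatomic version of the model, with a candidate-wise distance, every sequence of moves is finite. If all voters have the same uncertainty level and start truthfully, then each of them moves at most $m-1$ times, where $m$ is the number of candidates. His proof for diverse populations gives no such bound, and he conjectured that a bound polynomial in $m$ holds there too.

\subsection{Research goals}
We want to know whether this convergence theorem yields an efficient way to reach an equilibrium or to predict it. One long sequence of moves would not settle the matter. It might rely on a strange initial state, or on an adversary who keeps some voters waiting. We therefore start from the truthful state and look for statements about all orders of moves. Such statements cover simultaneous updates after each poll, random updates, and an order chosen by a helpful planner.

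\subsection{Our contribution}
We work in the model of \cite{Meir15}, with fixed uncertainty levels and either the multiplicative or the $\ell_\infty$ distance. The population consists of $n$ units of equal mass, and $n$ is part of the instance. We first refute the conjecture with four candidates (Proposition~\ref{prop:four}), using a growing number of voter types.

Our main results show that a short description of the population does not help. There are populations with $3k+8$ candidates, $O(k^2)$ types and $n=2^{O(k\log k)}$ in which some voter moves at least $2^k$ times in every run from the truthful state (Theorem~\ref{th:long}). When the number of units of each type is written in binary, predicting the winner from the truthful state is PSPACE-complete, even if all runs agree on it (Theorem~\ref{th:pspace}). Under $\ell_\infty$, both theorems hold with uncertainty levels that differ by an arbitrarily small factor.

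The obstacle to a proof is the convergence theorem itself. A long computation must reuse its parts, but these voters can never return to an earlier state. We show how to reset a population of voters by spending the moves of a larger one, in a way that no order of moves can disrupt.

\section{The Formal Model}
\paragraph{Basic notations}
Let $M$ be a set of $m$ candidates. As in \cite{Meir15}, the population is divided into $n=1/\epsilon$ sets of mass $\epsilon$ whose members move together. We call each set a \emph{voter} and measure scores in units of $\epsilon$. The \emph{type} of voter $i$ consists of a strict order $\succ_i$ on $M$ and a rational uncertainty level $r_i>0$. An \emph{instance} lists the types and the number of voters of each type, in binary.

A \emph{state} assigns a candidate to every voter. We say that the voter is \emph{on} this candidate. In the \emph{truthful} state every voter is on her favorite. The score of $c$ is $s(c)$, and its \emph{gap} is $g(c)=\max_b s(b)-s(c)$. A candidate with maximal score wins, with ties broken by a fixed order.

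\paragraph{Uncertainty and local dominance}
The two distances between score vectors that we consider are
\[
\max_c|s(c)-s'(c)| \quad(\ell_\infty),\qquad
\max_c\max\Big\{\frac{s(c)}{s'(c)},\frac{s'(c)}{s(c)}\Big\}-1\quad(\text{multiplicative}).
\]
A \emph{possible state} for voter $i$ is a nonnegative real vector within distance $r_i$ of the current scores, together with any tie-breaking order. In a possible state, her vote for $c$ elects $c$ if $c$ has maximal score, and has no effect otherwise.

Candidate $c$ \emph{dominates} $c'$ if voting for $c$ is at least as good as voting for $c'$ in all possible states, and better in one. A \emph{local-dominance (LD) move} goes to an undominated candidate that dominates the current vote. These are the weak LD moves of \cite{Meir15}. In our constructions a voter never has more than one move, so they are also the strict LD moves.

\paragraph{Dynamics and equilibria}
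In a \emph{step}, a nonempty set of voters make LD moves simultaneously. An \emph{equilibrium} is a state in which nobody can move. A \emph{run} is a maximal sequence of steps.

\begin{theorem}[Meir~\cite{Meir15}]\label{th:meir}
Under either distance, every run from every state is finite, and so ends in an equilibrium.
\end{theorem}

\section{Strategic Responses and a First Example}
Let $W_i$ be the set of candidates that have maximal score in some possible state of voter $i$. Under $\ell_\infty$ we have $c\in W_i$ iff $g(c)\le 2r_i$. Under the multiplicative distance, with positive scores, we have $c\in W_i$ iff $s(c)\ge(1+r_i)^{-2}\max_b s(b)$. The next lemma puts the characterization of moves in \cite{Meir15} in the exact form that we need.

\begin{lemma}\label{lem:rule}
Suppose that no candidate meets the condition for $W_i$ with equality. Then voter $i$ can move iff $|W_i|\ge2$ and her current candidate is either outside $W_i$ or the worst in $W_i$. Her only move is to the best candidate in $W_i$.
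\end{lemma}

In a \emph{range instance}, every voter has an integer \emph{range} $\rho_i\ge0$ in place of $r_i$. She moves as in Lemma~\ref{lem:rule}, with $W_i=\{c:g(c)\le\rho_i\}$.

\begin{lemma}\label{lem:range}
For either distance, a range instance can be converted in polynomial time into an instance with the same moves and winners from the truthful state. The conversion adds at most $m$ types, whose voters never move. The new number of voters is polynomial in $m$, $n$ and the largest range. For $\ell_\infty$ it adds no voters and sets $2r_i=\rho_i+\frac12$.
\end{lemma}

Both proofs are in Appendix~\ref{apx:moves}. From now on we work with range instances. A voter who starts on her favorite, and whose range covers every gap of that candidate, never moves. We use such \emph{loyal} voters to set the initial scores.

\begin{proposition}\label{prop:four}
For every $T$ there is a range instance with four candidates and $O(T)$ voters in which one voter moves at least $T$ times in every run from the truthful state.
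\end{proposition}
\begin{proof}
Voter $v$ has the order $a\succ b\succ c\succ p$ and range $1$. For $t=1,\dots,T$, group $t$ consists of nine voters with favorite $p$ and range $12t-1$. Three of them rank $c$ second. The other six rank $b$ second if $t$ is odd, and $a$ if $t$ is even. Loyal voters bring the truthful scores of $(a,b,c,p)$ to $(9T+12,9T+8,9T+11,9T)$.

Let $t$ be odd. Suppose that exactly the groups before $t$ have left $p$, that $g(p)=12t$, that $v$ is on $a$, and that the scores of $(a,b,c)$ are $(1,-3,0)$ up to a common shift. Only group $t$ can move in this state.

As the group moves to its second choices, the gaps of $a,b,c$ remain at most $6$. So nobody who has left $p$ moves again. Voter $v$ is always on $a$ or $b$, and the shifted top score stays in $[0,4]$. After $j\ge1$ members have moved, we therefore have $12t+j-1\le g(p)\le 12t+j+3$. The remaining members can still move, and group $t+1$ must wait until $g(p)=12t+12$. This happens exactly when $j=9$ and $v$ is on $b$.

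If $j=9$ and $v$ is still on $a$, then the scores are $(1,3,3)$ and she can move to $b$. So every run reaches $(0,4,3)$ with $v$ on $b$. This is the starting situation for $t+1$, with $a$ and $b$ exchanged. The case of even $t$ is symmetric.
\end{proof}

The supporters of $p$ act here as a stored program. Each group casts its votes only after the previous group has finished and $v$ has responded. This program can be used only once, and the next section shows how to restore such a program.

\section{Computing with LD Voters}
We keep one candidate $d$ in the lead until the computation is over. A voter \emph{sees} a candidate $c\ne d$ if $g(c)$ is at most her range. She is \emph{asleep} if she sees nobody. While $d$ leads, voters follow this rule:
\begin{quote}
(R) A voter who is asleep cannot move. Otherwise, let $W$ consist of $d$ and the candidates that she sees. She can move iff she is outside $W$ or on its worst member, and she moves to its best member.
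\end{quote}
Nothing changes in (R) if we add a constant to all ranges and to all gaps of candidates other than $d$. So until Section~\ref{sec:main} we take (R) as a definition and allow $g(c)=s(d)-s(c)$ to be negative.

\subsection{Machines}
We first allow an outside \emph{controller} to cast extra votes. A \emph{machine} has a set $X$ of candidates besides $d$, an integer \emph{scale} $S$, and three further parts.
\begin{itemize}
\item \emph{Ordinary voters}, who follow (R). For each $x\in\{0,1\}^\ell$ they have a \emph{resting profile} $\sigma_x$, in which none of them is on $d$.
\item \emph{Alarms}, divided into groups $A_1,\dots,A_q$, with $q\ge1$. Group $A_t$ has a \emph{post} $c_t\in X$ and a range $L_t$. An alarm is a voter with only one possible move, from her post to $d$. She can make it iff $g(c_t)>L_t$.
\item A \emph{program}, which is a list of \emph{commands} $(w_t,\nu_t)$, $t=1,\dots,T$. Here $w_t$ is a nonzero vector of votes for $X\cup\{d\}$, with $|w_t|$ votes in total. The \emph{counts} $\nu_t$ satisfy $0=\nu_0\le\nu_1\le\dots\le\nu_T<S$.
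\end{itemize}
Let $\kappa$ be the number of ordinary voters and alarms on $d$. The \emph{level} $u(c)$ is the gap that $c$ would have if all ordinary voters were removed.

An \emph{execution on $x$} starts with the ordinary voters in $\sigma_x$, the alarms on their posts, and all levels equal to $5S$. In each step the controller casts some of the remaining votes of the current command, and some of the voters who can move do so. Any nonempty combination is allowed. Command $t$ ends, and the next one begins, as soon as all of $w_t$ has been cast and $\kappa=\nu_t$. The execution is \emph{complete} when the last command ends.

\begin{definition}
A machine \emph{computes} a partial function $F$ from $\{0,1\}^\ell$ to itself if the following hold.
\begin{itemize}
\item[(M1)] There are fewer than $S$ voters, including alarms. Ordinary ranges lie in $[0,S)$. We have $w_t(d)\le S$, $L_1\ge8S$ and $L_{t+1}\ge L_t+S$. The profile $\sigma_0$ of the all-zero string is truthful.
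\item[(M2)] Whenever $j$ votes of the current command $t$ have been cast, we have $\nu_{t-1}-j\le\kappa\le\nu_t$. If $j=0$ then $\kappa=\nu_{t-1}$.
\item[(M3)] If $F(x)$ is undefined, then no execution on $x$ is complete. If $F(x)$ is defined, then every incomplete execution on $x$ can be extended, and every complete one ends with the profile $\sigma_{F(x)}$, all alarms on $d$, and all levels equal to $5S$.
\end{itemize}
\end{definition}

For a Boolean circuit $C:\{0,1\}^\ell\to\{0,1\}^\ell$, let $F_C(x)=C(x)$ if the first bit of $C(x)$ is $0$. Otherwise $F_C(x)$ is undefined.

\begin{lemma}\label{lem:circuit}
Given $C$, one can construct in polynomial time a machine that computes $F_C$. Its scale and its number of commands are polynomial in the size of $C$. A fixed ordinary voter moves in every complete execution.
\end{lemma}

The proof is in Appendix~\ref{apx:circuit}. A gate is a team of voters whose favorite becomes hopeless. They join one of the input candidates if it has enough support, and otherwise they go to an output candidate.

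\subsection{Replacing the controller by voters}\label{sec:drivers}
Fix a machine that computes $F$. Let $V$ be its ordinary voters and $A$ its alarms. Add three candidates $h_1,h_2,p$, which the voters of $V$ rank last.

We extend the program as follows. After command $t$, insert a command with count $\nu_t$ and with $w_t(d)+\nu_t-\nu_{t-1}$ votes for each of $h_1,h_2$, unless this number is zero. At the very end, append a command with a single vote for $d$ and an unchanged count. For the rest of this subsection, $(w_t,\nu_t)_{t\le T}$ denotes the extended program.

Create one voter, called a \emph{driver}, for each vote in this program. Her \emph{target} is the candidate that receives this vote. Let $D$ be the set of drivers, and put
\[
N=|D|+L_q+2S,\qquad G_0=5N+1,\qquad G_t=G_{t-1}+|w_t|+w_t(d)+\nu_t-\nu_{t-1}.
\]
Then $N>10S$ and $G_T<7N$. A driver of command $t$ has range $G_{t-1}-1$. She ranks $p$ first and her target second, and she ranks $d$ last unless it is her target. Every alarm becomes a voter who follows (R), with her given range and the order
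\[
p\succ\text{her post}\succ d\succ\text{all others}.
\]

In the \emph{armed state} for $x$, the votes of $V\cup A$ and the gaps in $X$ are as at the start of an execution on $x$. All drivers are on $p$, and $g(h_1)=g(h_2)=4S$ and $g(p)=G_0$.

\begin{lemma}\label{lem:drivers}
Let $V\cup A\cup D$ follow (R) from the armed state for $x$. Their moves form an execution of the extended program, in which the drivers cast the controller's votes. Moreover:
\begin{enumerate}
\item Throughout, $g(p)\ge G_0$, the gaps of $h_1,h_2$ lie in $(3S,6S)$, and the gaps in $X$ lie in $(-N,2N)$.
\item Before completion, $g(p)<G_T$, and the number of these voters on $d$ is less than $\nu_T+\sum_tw_t(d)$. Both hold with equality on completion.
\item If $F(x)$ is undefined, completion never occurs. Otherwise somebody can move until it occurs. At that time $V$ is in $\sigma_{F(x)}$, all of $A$ is on $d$, $g(h_1)=g(h_2)=4S+1$, and the gaps in $X$ lie in $[4S+1,5S+1]$.
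\end{enumerate}
\end{lemma}
\begin{proof}
First consider the extended program with a controller, and let $V$ ignore the new candidates. Votes for $h_1,h_2$ do not affect the gaps in $X$. So moves made during an inserted command can be counted as part of the next original command, before any of its votes are cast. By (M2) they do not change $\kappa$. After the last original command, $V$ is asleep and all alarms have moved. Thus the extended program satisfies (M2), and it cannot get stuck if $F(x)$ is defined.

During an original command, the gaps of $h_1,h_2$ change by more than $-S$ and less than $2S$. The inserted command returns them to $4S$. A gap in $X$ starts in $(4S,5S]$ and changes by less than $|D|+2S$. This gives the bounds on these gaps in part~1.

We now show by induction on the steps that the voters reproduce such an execution. Suppose that $j$ drivers of the current command $t$ have moved, $j'$ of them to $d$. Then
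\[
g(p)=G_{t-1}+j+j'+\kappa-\nu_{t-1}.
\]
By (M2) we have $G_{t-1}\le g(p)\le G_t$, and $g(p)=G_t$ exactly when the command ends. So the drivers on $p$ who do not see $p$ are precisely those of the current command. Every driver sees all of $X\cup\{h_1,h_2\}$. Hence the current drivers can move to their targets, and no other driver can move.

A voter of $A$ always sees $h_1$ and never sees $p$. She stays on her post while she sees it, and otherwise she can move to $d$. She then stays on $d$, because she ranks $h_1$ lower. This is the behavior of an alarm. The voters of $V$ see none of the new candidates. This completes the induction.

Part~2 follows from the formula for $g(p)$, from (M2), and from the fact that the last command is one vote for $d$. Part~3 follows from (M3).
\end{proof}

\subsection{Running a machine twice}
A new controller can arm the drivers and let them run. The hard part is to bring them back to $p$ and to learn that all of them have returned. The controller can only wait for $\kappa$ to reach a maximum, and voters who leave $d$ decrease $\kappa$.

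We solve this with a group of voters that we call a \emph{baton}. The baton sleeps until $p$ comes into its sight, which happens only when the last voter has returned. It then leaves its own post for $p$, and its departure sets off a group of alarms.

\begin{lemma}\label{lem:double}
From a machine that computes $F$ one can construct a machine that computes $F\circ F$. It has three more candidates, four alarm groups, $O(q)$ commands, and scale $S'=10N$. Each of its complete executions contains two disjoint complete executions of the given machine.
\end{lemma}
\begin{proof}
The candidates are $X\cup\{h_1,h_2,p\}$. The ordinary voters are $V$, $A$, $D$ and two batons $B_1,B_2$. Baton $B_i$ has post $h_i$, and its voters rank $p$ first and $h_i$ second. In order of range, the ordinary voters are:
\[
\begin{array}{c|ccccc}
 & V & B_2 & A & B_1 & D\\ \hline
\text{number} & <S & S & <S & N & <N\\
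\text{range} & [0,S) & 6S & [8S,N) & 3N & [5N,7N)
\end{array}
\]
In the new resting profile for $x$, the voters of $V$ are in $\sigma_x$ and the others are on $p$. There are four new alarm groups of $N$ voters each. Their posts are $h_1,h_2,h_1,h_2$, and their ranges are $L'_t=10tS'$ for $t=1,\dots,4$. There are fewer than $7N$ voters in total.

Levels and $\kappa$ now refer to the new machine. To \emph{pull $c$ to $y$} is to issue a command with $u(c)-y$ votes for $c$. Several candidates can be pulled in one command. To \emph{push by $y$} is to cast $y$ votes for $d$, in $\lceil y/S'\rceil$ commands of at most $S'$ votes. A command has the same count as its predecessor unless we say otherwise. Thus (M1) holds.

The program makes two passes, with $t=1$ and then $t=3$. Each pass has five phases. We show that a pass takes the resting profile for $x$ to the one for $F(x)$, uses up the new alarm groups $t$ and $t+1$, and returns all levels to $5S'$. None of the commands depends on $x$. We check at the end that no other new alarm can move.

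\paragraph{Phase 1: arming}
Pull $p$ to $5N+|D|$. Nobody moves during this command. For the rest of the phase, $g(p)$ is $5N$ minus the number of non-drivers on $p$, so it lies in $(3N,5N]$. The drivers see $p$ and stay on it. Nobody else sees $p$.

Next take the groups $B_1,A_q,\dots,A_1,B_2$ in this order. For each of them, pull its post to a level equal to its range. After its pull, the gap of $h_1$ is at least $2N$, and the gap of $c_i$ exceeds $L_i-S$. In each case the gap exceeds the ranges of all later groups. So a group is asleep before its turn, can see only its post during its turn, and sees its post from then on. Its members can only move from $p$ to their post, where they stay. They need not do so at once.

Finally, pull every candidate except $p$ to one less than its \emph{armed level}. This level is $4S+N$ for $h_1$ and $5S$ for $h_2$. For $c\in X$ it is $5S$ plus the number of voters of $A$ with post $c$. All gaps are at least $4S-1$ in this phase, so $V$ is asleep. Nobody moves to or from $d$.

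\paragraph{Phase 2: running}
This is one command with a single vote for $d$. Its count exceeds the previous one by the number $\nu_T+\sum_\tau w_\tau(d)$ from Lemma~\ref{lem:drivers}.

Until the vote has been cast and all non-drivers have left $p$, we have $g(p)\le5N$ and the analysis of Phase~1 applies. In particular, any non-driver on $p$ can move to her post, since the armed level of that post is within her range. Once both events have occurred we are in the armed state for $x$.

Now Lemma~\ref{lem:drivers} applies, and by part~1 the batons see their posts and stay. No ordinary voter was on $d$ when the phase began, so part~2 gives (M2). It also shows that the phase ends exactly when the old execution is complete. If $F(x)$ is undefined, the phase never ends. Otherwise it cannot get stuck, and it ends with $V$ in $\sigma_{F(x)}$.

\paragraph{Phases 3 and 4: recalling $D$ and then $A$}
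Each of these phases consists of a push followed by one \emph{recall} command. Their parameters are:
\[
\begin{array}{c|ccccc|c}
 & U & \text{baton }B & \text{post }b & \text{range }\beta & L & \text{push until}\\ \hline
\text{Phase 3} & D & B_1 & h_1 & 3N & L'_t & u(h_1)=L+1-|A|\\
\text{Phase 4} & A & B_2 & h_2 & 6S & L'_{t+1} & u(h_2)=L+1
\end{array}
\]
The recall pulls $p$ to the level at which $g(p)$ would be $\beta$ if all of $U$ moved to $p$ and nobody else moved. It raises the count by $N$ minus the number of voters of $U$ on $d$.

Consider the push of Phase~3. At its start nobody sees $p$, and this remains true. The other gaps differ by at most $S$, and those of $h_1,h_2$ are the smallest. As long as none of them exceeds $5N$, no driver can move. During this time every voter who is awake sees $h_1$ and $h_2$. So the batons stay on their posts and $A$ stays on $d$, while $V$ is asleep.

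When one of these gaps first exceeds $5N$, all of them exceed $5N-S$. Drivers may now wander within $X\cup\{h_1,h_2\}$. They cannot bring a gap down to $3N$, so all other ordinary voters remain asleep. Drivers with target $d$ stay there, and the other drivers rank $d$ last. Hence $\kappa$ is constant. During the push of Phase~4 only $p$ can be seen, and only by voters who are on it, so nobody moves.

Now consider either recall. The preceding push has size at least $10S'-2N$, so the recall starts with all gaps above $9S'$. Only $p$ can come into the sight of an ordinary voter, and it does so only after more than $N$ votes have been cast. A voter who sees only $p$, and ranks it first, can move to $p$ and then stays. The following three events occur in order.
\begin{enumerate}
\item \emph{All votes are cast and all of $U$ returns to $p$.} Each vote and each return decreases $g(p)$, so $g(p)>\beta$ until all of them have occurred. Meanwhile the baton is asleep. Once the votes have been cast, $g(p)\le\beta+2|U|$. This is within the range of every voter of $U$, so all of them can return.
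\item \emph{The baton moves to $p$.} It can do so because now $g(p)\le\beta$. The gap of $p$ never falls below $\beta-|B|$. All ordinary voters who are outside $U\cup B$ and not on $p$ have smaller ranges, so they remain asleep.
\item \emph{The alarm group with range $L$ moves to $d$.} The push was chosen so that $g(b)=L+1$ when all of $U\cup B$ is on $p$. Before the baton starts to move, including during the push, we have $g(b)\le L+1+|U|-|B|\le L$. While it moves, $g(b)$ is $L+1$ minus the number of its voters still on $b$. So the alarms can move only when the baton has finished. From then on all of them can move, and no ordinary voter can.
\end{enumerate}
Thus $\kappa$ is constant during the first $N$ votes, then falls by less than $N$, and then rises by $N$. This proves (M2). The recall cannot get stuck, and it ends exactly when the third event is over.

\paragraph{Phase 5: resting}
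All of $A\cup D\cup B_1\cup B_2$ is now on $p$. Push by $5S'$, which makes all levels at least $5S'$, and pull every candidate to $5S'$. Only $p$ can be seen during this phase, and only by voters who are on it. So nobody moves, and we end in the resting profile for $F(x)$.

\medskip
It remains to check the other new alarms. In Phases~1 and~2 the gaps of $h_1,h_2$ are at most $5S'$. In Phases~3 and~4 they differ by at most $4N$, and $g(b)\le L+1+2N$, so both are less than $L+S'$. Phase~5 adds at most $5S'$. The next unused alarm group has range $L+10S'$, so it cannot move.
\end{proof}

\subsection{Long runs and hardness of prediction}\label{sec:main}
We now return to actual elections.

\begin{lemma}\label{lem:election}
Take a machine that computes $F$, with $N$ as in Section~\ref{sec:drivers}, and an integer $\Delta\ge N$. There is a range instance on $X\cup\{d,h_1,h_2,p\}$, with all ranges in $[\Delta,\Delta+8N]$, in which every run from the truthful state behaves as follows. If $F(0)$ is undefined, it ends with $d$ as the unique winner. Otherwise it contains a complete execution of the machine and ends with $h_1$ as the unique winner.
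\end{lemma}
\begin{proof}
Take the voters $V\cup A\cup D$ of Section~\ref{sec:drivers}, but move $p$ to the bottom of the orders of $A$. This does not affect Lemma~\ref{lem:drivers}, since these voters never see $p$. The armed state for $0$ is now truthful. Add a \emph{bloc} of $\Delta+6S$ voters with range $G_T-1$, who rank $p$ first and $h_1$ second.

Increase all ranges by $\Delta$. Add loyal voters with range $\Delta+8N$ to the candidates other than $p$, so that the truthful gaps are those of the armed state plus $\Delta$. This is possible because the required scores all exceed $s(p)>S$.

By Lemma~\ref{lem:drivers}, until the execution is complete, $d$ is the unique leader and neither the bloc nor the loyal voters can move. The run is finite by Theorem~\ref{th:meir}. If $F(0)$ is undefined, it therefore ends with $d$ in the lead. Otherwise it reaches completion.

Let $s_0$ be the score of $d$ at completion, so that $s(h_1)=s_0-\Delta-4S-1$. We claim that from then on the bloc only moves from $p$ to $h_1$, and that all other moves are made by voters of $V$ and avoid $p$. As long as this holds,
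\[
s_0\le s(d)<s_0+S,\qquad s_0-\Delta-4S-1\le s(h_1)<s_0+3S,
\]
and all other scores are below $s_0$. So $d$ belongs to every $W_i$, and $g(h_1)\le\Delta+8S$. Every candidate except $p$ has a gap below $\Delta+N$, while $g(p)\ge\Delta+G_T$. Therefore the alarms, the drivers, the loyal voters, and the bloc voters on $h_1$ cannot move. No voter of $V$ can join $p$, and each bloc voter on $p$ can move to $h_1$. This proves the claim by induction.

In the final equilibrium the whole bloc is on $h_1$, and so $s(h_1)\ge s_0+2S-1>s(d)$.
\end{proof}

For a circuit $C$, let $E(C,k)$ be the instance obtained by applying Lemma~\ref{lem:circuit}, then Lemma~\ref{lem:double} $k$ times, then Lemma~\ref{lem:election} with $\Delta=\Theta(N)$, and finally Lemma~\ref{lem:range}. Its machine computes the $2^k$-fold iterate of $F_C$.

We bound its size. Consider one of the machines along the way, with $T$ commands and scale $S$. Its program has at most $TS$ votes for $d$. It is designed to return all levels to $5S$, so it has at most $(T+2)S$ votes for each other candidate. Also $L_q=O(qS)$. Hence $N=O((T|X|+q)S)$, and there are $O(T|X|)$ types of drivers. After two doublings, $T$ and $q$ are bounded by constants. It follows that $E(C,k)$ can be written down in time polynomial in $k$ and the size of $C$. For a fixed $C$, the $j$th doubling multiplies the scale by $O(j)$ and adds $O(j)$ types.

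\begin{theorem}\label{th:long}
Fix the multiplicative or the $\ell_\infty$ distance. For every $k\ge2$ there is an instance with $3k+8$ candidates, $O(k^2)$ types and $2^{O(k\log k)}$ voters in which one voter moves at least $2^k$ times in every run from the truthful state.
\end{theorem}
\begin{proof}
Let $C$ negate a single bit twice, so that $F_C(0)=0$. Its machine in Appendix~\ref{apx:circuit} has $|X|=4$. So $E(C,k)$ has $4+3k+4$ candidates, and its size is as stated. By Lemmas~\ref{lem:election} and~\ref{lem:double}, every run contains $2^k$ disjoint complete executions of that machine. The voter of Lemma~\ref{lem:circuit} moves in each of them.
\end{proof}

\begin{theorem}\label{th:pspace}
Fix the multiplicative or the $\ell_\infty$ distance. Given an instance with binary multiplicities and a candidate $d$, it is PSPACE-complete to decide whether $d$ wins at the end of some run from the truthful state. The same holds with ``every run'' in place of ``some run''. Both problems remain hard on instances in which all these runs have the same unique winner.
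\end{theorem}
\begin{proof}
A state can be stored as the number of voters of each type on each candidate. Dominance can be checked in polynomial space, by going over the sets of candidates that may share first place. So a run can be guessed one step at a time. Both problems are in PSPACE by Savitch's theorem and closure under complement.

For hardness, consider the following problem: given a circuit $C$, does one of $C(0),C^2(0),\dots$ have first bit $1$? It is PSPACE-hard, because $C$ can compute the next configuration of a space-bounded Turing machine, with $0$ encoding the initial configuration and the first bit marking acceptance. If such a string exists, then one occurs among the first $2^\ell$ iterates. So the answer is positive iff the $2^\ell$-fold iterate of $F_C$ is undefined at $0$. By Lemma~\ref{lem:election}, every run of $E(C,\ell)$ elects $d$ in this case, and every run elects $h_1$ otherwise.
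\end{proof}

For any fixed $\eta>0$ we may take $\Delta\ge8N/\eta$. Under $\ell_\infty$, both theorems then hold with $\max_ir_i\le(1+\eta)\min_ir_i$.

\section{Discussion and Related Work}
Without uncertainty, Plurality voters of equal weight who make direct replies one at a time converge in polynomially many steps~\cite{MPRJ17}. Local dominance was introduced in \cite{MLR14}, with fast convergence from the truthful state for a common uncertainty level. The convergence theorem of \cite{Meir15} was later extended to hierarchies of beliefs~\cite{LMOP19} and, under restrictions, to several issues~\cite{KMRX23}. Weigel, Berriaud and Wattenhofer~\cite{WBW26} found long cycles for a different behavior, simultaneous trembling-hand responses. Our lower bounds concern the original LD behavior, for which cycles are impossible.

For iterative Plurality without uncertainty, Rabinovich et al.~\cite{ROLMR15} showed that it is NP-complete to decide whether a given profile is a reachable equilibrium. Mousseau et al.~\cite{MSTW25} studied the complexity of possible and necessary iterative winners. Those problems concern the choice among orders of moves, whereas in our instances the order has no effect on the winner. PSPACE-completeness also arises in sequential Plurality voting with abstention and restricted ballots~\cite{Elkind26}, where voters reason by backward induction. Our voters only compare gaps with a threshold.

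Results of the same form as ours are known for local search~\cite{PSY90} and for congestion games~\cite{FPT04}: the dynamics converge, yet all paths from some state are exponentially long. Our construction also borrows two familiar ideas. The drivers form a threshold cascade in the sense of Granovetter~\cite{Gra78}, and waiting for a completion signal is the principle of speed-independent circuits~\cite{MB59}.

\subsection{Conclusion and Future Directions}
LD voters with diverse uncertainty always converge. However, no choice of the order of moves guarantees that they do so in a number of steps polynomial in the description of the population. Unless $\mathrm{P}=\mathrm{PSPACE}$, no other method predicts their winner in polynomial time either.

\paragraph{Polynomially many voters}
Theorems~\ref{th:long} and~\ref{th:pspace} use exponentially many voters, with uncertainty levels tuned to the unit $\epsilon$. Only a tiny fraction of these voters move often. We do not know whether some instance forces a number of moves that is superpolynomial in $n+m$. The following bound, proved in Appendix~\ref{apx:leader}, shows that a range instance of this kind would need superpolynomially many changes of leader.

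\begin{proposition}\label{prop:leader}
In a range instance with $n$ voters, a part of a run during which one candidate always has maximal score contains at most $7n^2$ moves.
\end{proposition}

\paragraph{Typical populations}
The simulations in \cite{MLR14} converge quickly. Our constructions depend on exact thresholds, so they leave open whether a small random perturbation of the uncertainty levels restores fast convergence. We also do not know what happens with a bounded number of distinct uncertainty levels.

\appendix
\renewcommand{\thesection}{\Roman{section}}

\section{Characterization of LD Moves}\label{apx:moves}
\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Write $W=W_i$. The possible scores of each candidate $c$ form an interval $[\mathrm{lo}(c),\mathrm{hi}(c)]$. By assumption, $\mathrm{hi}(c)>\max_b\mathrm{lo}(b)$ for every $c\in W$. Given $b,c\in W$, set both scores to $\min\{\mathrm{hi}(b),\mathrm{hi}(c)\}$ and all others to their minimum. This is a possible state in which exactly $b$ and $c$ share first place, and either may be favored by the tie-breaking order. Candidates outside $W$ never share first place.

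If $|W|=1$, then all votes are equivalent. Otherwise let $\alpha$ and $\omega$ be the best and the worst members of $W$.

Let $a\in W\setminus\{\omega\}$. In a tie between $a$ and $\omega$ that favors $\omega$, a vote for $a$ is strictly better than any other vote. So $a$ is undominated.

Now let $a=\omega$ or $a\notin W$. A vote for $a$ never improves the outcome, and a vote for $\alpha$ never worsens it. A vote for $\alpha$ is strictly better in a tie between $\alpha$ and $\omega$ that favors $\omega$. So $\alpha$ dominates $a$. It follows that the undominated candidates are exactly $W\setminus\{\omega\}$. No $c\in W\setminus\{\alpha,\omega\}$ dominates $a$, because voting for $c$ is worse in a tie between $c$ and $\alpha$ that favors $\alpha$. Thus the only move from $a$ is to $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Gaps are integers, so the claim for $\ell_\infty$ follows from Lemma~\ref{lem:rule}.

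For the multiplicative distance, let $R=\max\{n,\max_i\rho_i\}$ and $Z=2(R+1)n$. Add $Z$ loyal voters with range $n$ to each candidate. The gaps do not change, and the top score always lies in $[Z,Z+n]$. For each type, use binary search to find a rational $r_i$ with
\[
\frac{\rho_i+1/4}{Z}\le 1-(1+r_i)^{-2}\le\frac{\rho_i+1/2}{Z}.
\]
A candidate is in $W_i$ iff its gap is at most $(1-(1+r_i)^{-2})\max_bs(b)$. This number lies strictly between $\rho_i$ and $\rho_i+1$, so Lemma~\ref{lem:rule} applies with the required set $W_i$.
\end{proof}

\section{Evaluating a Circuit}\label{apx:circuit}
\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Write $C$ with NOR gates. Nodes $1,\dots,\ell$ are the inputs, and nodes $\ell+1,\dots,J$ are gates. Gate $\gamma$ is the NOR of a set $I(\gamma)$ of earlier nodes. By adding negations, we may assume that output bit $i\le\ell$ is the NOR of a set $I(i)$ of gates.

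Each node $\gamma$ has two candidates, a \emph{home} $z_\gamma$ and a \emph{register} $y_\gamma$. It also has a \emph{team} of $K=20J$ ordinary voters, with range $10\gamma$ and an order of the form
\[
z_\gamma\succ\{y_\alpha:\alpha\in I(\gamma)\}\succ y_\gamma\succ\text{all others}\succ d.
\]
These voters never move to $d$. A profile is \emph{clean} if every team is wholly on its own home or wholly on its own register. In the clean profile $\sigma_x$, team $i\le\ell$ is on $y_i$ iff $x_i=1$, and all other teams are at home.

Let $S=30J^2$. There are $2J+1$ alarm groups of one voter each, with $L_t=(7+t)S$. Each command below has at most one vote for $d$, so (M1) holds. Counts are unchanged unless stated otherwise.

\paragraph{Sliding and flushing}
One vote for $c$ decreases $u(c)$ by one. A command with one vote for $d$ and one for each candidate in $X\setminus\{c\}$ increases $u(c)$ by one and restores all other levels. With such commands we can \emph{slide} $c$ to any level.

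To \emph{flush} $c$, we use a fresh alarm with post $c$, say the $t$th. Slide $c$ to $L_t+1$, and raise the count by one in the last of these commands. Then cast one vote for each candidate in $X\setminus\{c\}$, which undoes the effect of the alarm on their levels. Finally slide $c$ back.

No level exceeds $L_t$ before the vote that makes $u(c)=L_t+1$. So the alarm can move exactly when this vote has been cast and no ordinary voter is on $c$. This proves (M2) for the whole program. The flush cannot get stuck if the voters on $c$ see some other candidate. During a slide or a flush of $c$, all other levels stay within $2$ of their initial values.

\paragraph{Waking and sleeping}
Start from a clean profile with all levels $5S$. For $\gamma=J,\dots,1$, slide $z_\gamma$ and $y_\gamma$ to $K+10\gamma-5$. The empty one of the two is then seen by nobody. The occupied one has a gap within $2$ of $10\gamma-5$, so it is seen exactly by the teams $\gamma'\ge\gamma$. After this, slide all candidates to $0$.

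Throughout, a team that sees any candidate also sees the one it is on. Since it ranks $d$ last, it cannot move. We call this sequence \emph{waking}. The reverse sequence, \emph{sleeping}, preserves a clean profile for the same reason.

\paragraph{Clearing and evaluating}
Suppose that all levels are $0$ and each team is on a single candidate. Every team then sees every candidate. To \emph{clear} a register, flush it. The voters on it go to their homes, and no other team moves.

Suppose also that team $\gamma$ is at home and $y_\gamma$ is empty. To \emph{evaluate} $\gamma$, slide the registers $y_\alpha$, $\alpha\in I(\gamma)$, to $K$, then flush $z_\gamma$, and then slide the registers back. At level $K$, an occupied register has gap at most $2$ and is seen by everyone. An empty one has gap at least $K-2>10J$ and is seen by nobody. So only team $\gamma$ moves. It joins its favorite occupied input if there is one, and otherwise goes to $y_\gamma$. Thus $y_\gamma$ becomes occupied iff all its inputs are empty. No other register changes between empty and occupied.

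\paragraph{The program}
\begin{enumerate}
\item Wake.
\item Evaluate the gates $\ell+1,\dots,J$ in order.
\item Clear $y_1,\dots,y_\ell$.
\item Evaluate the nodes $1,\dots,\ell$.
\item Clear $y_{\ell+1},\dots,y_J$.
\item Sleep, and then flush $y_1$.
\end{enumerate}
After step~2, a gate's register is occupied iff the gate has value $1$ on $x$. Step~3 preserves this and sends the teams $1,\dots,\ell$ home. After step~4, team $i\le\ell$ is on $y_i$ iff bit $i$ of $C(x)$ is $1$. Every other team is at home or on a gate's register. So step~5 produces $\sigma_{C(x)}$.

All teams are asleep during the last flush, which therefore can end iff $y_1$ is empty. If it ends, all $2J+1$ alarms are on $d$ and all levels return to $5S$. This proves (M3). The program has $O(J^2)$ slides of $O(JS)$ commands each. Every voter of team~$1$ moves in step~4.
\end{proof}

\section{Runs with a Fixed Leader}\label{apx:leader}
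\begin{proof}[Proof of Proposition~\ref{prop:leader}]
Let $d$ be the leader. We may assume that all ranges are at most $n$. Define
\[
\Phi=\frac12\sum_c s(c)^2-\sum_{i\text{ on }d}\rho_i,\qquad -n^2\le\Phi\le n^2/2 .
\]
By convexity, a step increases $\Phi$ by at least the sum, over the moves $a\to c$ made in it by voters $i$, of the terms
\[
g(a)-g(c)+\rho_i\cdot[a=d]-\rho_i\cdot[c=d].
\]
There are three kinds of moves. If $a\notin W_i$, then $g(a)\ge\rho_i+1$ and $g(c)\le\rho_i$, so the term is at least $1$. If $a=d$, the term is at least $0$. Otherwise $a\ne d$ is the worst member of $W_i$, and the term is at least $-n$.

After any move, a voter is on $d$ or on a candidate that she prefers to $d$. So a move of the third kind can only be her first move, and there are at most $n$ such moves. It follows that there are at most $\frac52n^2$ moves of the first kind. Between two departures from $d$, a voter makes a move of the first kind. Hence there are at most $\frac52n^2+n$ moves of the second kind, and at most $5n^2+2n\le7n^2$ moves in all.
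\end{proof}

\end{document}
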